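# Average Behavior in Frequency-Based Learning Models: Convergence Beyond the Square-Root Rate of Forgetting

Claude

*Autonomous unpublished manuscript*

We study adaptive behavior with unbounded memory when mistakes have full support and choice probabilities are Lipschitz functions of past empirical frequencies. If the total sensitivity to frequencies taken over more than $m$ periods is $o(\sqrt{\log m/m})$, there is a unique invariant distribution, and average behavior converges to it almost surely from every initial history. The Lipschitz constants may be arbitrarily large and mistakes arbitrarily rare. The best published variation criterion for general rules requires the influence of the distant past to be asymptotically below $2/\sqrt m$. We also obtain a rate of convergence which cannot be improved under our assumptions. Smooth fictitious play with power-law weights is treated as an application. *Journal of Economic Literature* Classification Numbers: C62, C73, D83.

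## 1. INTRODUCTION

When agents adapt to one another, does their long run behavior depend on where they began? Canning [6, Theorem 3] argues that occasional mistakes remove this dependence: the invariant distribution is unique, and time averages converge to it. His Theorem 3a treats bounded memory. His Theorem 3b allows unbounded memory, with compact outcomes, provided behavior is continuous in the history.

Continuity is not enough for the second statement. Bramson and Kalikow [3] construct a continuous, strictly positive rule on two outcomes which has two invariant distributions. It can be read as the mixed action of one agent who makes uniform mistakes. Nor can convergence hold in total variation on infinite histories, since these retain the initial condition forever. The question left by Theorem 3b is how slowly the past may fade if uniqueness, and convergence of current behavior, are to survive.

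The known answers come mainly from the theory of $g$-measures. Let $\mathrm{var}_m$ be the largest change in the log probability of an outcome that can be caused by altering events more than $m$ periods old. For finite outcome sets and positive rules, uniqueness holds if these variations are summable (Doeblin and Fortet [8]), square summable (Johansson and Öberg [15]), or $o(m^{-1/2})$ (Johansson, Öberg, and Pollicott [16]). Berger, Conache, Johansson, and Öberg [1] reach

$$\limsup_{m\to\infty}\sqrt m\,\mathrm{var}_m<2.$$

Berger, Hoffman, and Sidoravicius [2] show that the exponent $1/2$ cannot be lowered. Rates of convergence are given by Bressaud, Fernández, and Galves [4] and, within the square summable range, by Gallesco and Takahashi [12]. The Dobrushin condition of Fernández and Maillard [10] allows any rate of forgetting, but requires the total response to the past to be small.

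Most learning rules in economics have more structure than these results use: agents respond to frequencies. Smoothness of the response can matter. Dias and Friedli [7] show that smoothing the majority rule in the particular model of [2] restores uniqueness. It is not sufficient in general, as Hulse's [14] logit examples show. Moreover, for logit rules with positive weights and variations that are not square summable, paths from different histories cannot always be coupled so as eventually to agree (Gallesco, Gallo, and Takahashi [11]).

We prove that for rules with full-support mistakes which are Lipschitz in past frequencies, the order $m^{-1/2}$ is no barrier. The sensitivity to the distant past may be $Cm^{-1/2}$ with any $C$, or even a small multiple of $\sqrt{\log m/m}$. We need no monotonicity, symmetry, or compactness, and we allow an additional dependence of arbitrary form which fades faster. For example, the binary logit rule with weights $j^{-3/2}$ has a unique invariant distribution at every precision. To our knowledge this was known only at low precision.

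The reason is as follows. A weak influence from the distant past can decide the long run only if the system amplifies it on almost every time scale. Agents who respond smoothly to frequencies amplify on a given scale only if frequencies visibly fluctuate on that scale. But frequencies are bounded, so they cannot fluctuate on too many scales. A linear form of this accounting appears in Hammond and Sheffield's [13] model of imitation without mistakes. We make it work for nonlinear rules by combining information bounds with martingale inequalities.

## 2. AVERAGE BEHAVIOR WITH SLOWLY FADING MEMORY

Each period produces an outcome in a set $S$, which may include the agents' actions. A history is $h=(h_1,h_2,\ldots)\in H=S^\infty$, with $h_1$ the latest outcome. Plans, mistakes, and chance together determine a stochastic kernel $Q$. The next outcome $s$ has law $Q(h,\cdot)$, and the new history is $(s,h)$. We write $X_1,X_2,\ldots$ for the outcomes and $P_h$ for their law given the initial history $h$.

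*Assumption 1.* $S$ is a Borel subset of a complete separable metric space.

Let $f$ be a measurable map from $S$ to the unit ball of a separable Hilbert space, and put

$$\pi_n(h)=\frac1n\sum_{j=1}^n f(h_j).$$

If $S$ is finite and $f(s)$ is the unit vector for $s$, then $\pi_n$ is the empirical distribution of the last $n$ outcomes.

*Assumption 2.* There are summable $c_n\ge0$ and constants $R\ge0$ and $\gamma\in(1/2,1]$ such that, whenever $h$ and $h'$ agree in their first $m\ge0$ coordinates,

$$Q(h,\cdot)\le \exp\Big\{R(m+1)^{-\gamma}+\sum_{n\ge1}c_n\|\pi_n(h)-\pi_n(h')\|\Big\}\,Q(h',\cdot).\tag{1}$$

The sum expresses a Lipschitz response to frequencies. The first term allows further dependence of any form. Since the exponent is bounded, whatever can happen after one history has comparable probability after any other. This is where full-support mistakes enter.

The sensitivity to the distant past is $W_m=\sum_{n>m}c_n$. We assume one of the following.

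*Assumption 3a.* $W_m=O(m^{-1/2}(\log m)^b)$ for some $0\le b<1/2$.

*Assumption 3b.* $\gamma=1$, and $W_m\le\kappa\sqrt{\log m/m}$ for all large $m$. In this case set $b=1/2$.

Here $\kappa>0$ is an absolute constant, fixed in the proof of Lemma 4. In either case define

$$\psi(t)=(t+3)^{-1/2}(\log(t+3))^b.$$

It is useful to enlarge the family of processes. For a finitely supported probability $\nu$ on $H$, let $P_\nu$ be the law under which $X_{t+1}$, given $\mathcal F_t=\sigma(X_1,\ldots,X_t)$, has distribution

$$Q_t=\int Q((X_t,\ldots,X_1,h),\cdot)\,\nu(dh).$$

A point mass gives $P_h$. After an initial string $x$ the continuation has law $P_{x\nu}$, where $x\nu$ is obtained by adding $x$ to each history.

Write $X_{(u,t]}=(X_{u+1},\ldots,X_t)$. Set $F_t=f(X_t)$ for $t\ge1$, $F_t=0$ for $t\le0$, and $\pi_n(t)=n^{-1}\sum_{i=0}^{n-1}F_{t-i}$. For two paths and the same $\nu$, inequality (1) holds between $Q_t$ and $Q'_t$, with $\pi_n(t)-\pi'_n(t)$ in the exponent. The notation $x\lesssim y$ means that $x$ is at most an *absolute* constant times $y$.

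We measure the fluctuation of frequencies on the scale $2^k$ by

$$\beta_k(t)=2^{-k}\max_{1\le n\le 2^k}n\,\|\pi_n(t)-\pi_{2^k}(t)\|.$$

The first lemma is a discrete form of an estimate of Dorronsoro [9] and Jones [17].

**LEMMA 1.** *For every path, every integer $a\ge0$, and $L=2^l$,*

$$\sum_{k=0}^{l}\ \sum_{t=a+1}^{a+L}\beta_k(t)^2\le12L.$$

*Proof.* See Appendix.

It follows that little information passes a typical date. Let $I$ denote mutual information.

**LEMMA 2.** *Let Assumptions 1 and 2 hold and let $L=2^l$. Suppose that $\Lambda^2\ge R^2\sum_{m\ge1}m^{-2\gamma}$ and $W_m\le2\Lambda(m+1)^{-1/2}$ for $0\le m\le L$. Then under every $P_\nu$,*

$$\sum_{T=1}^{L}I(X_{(0,T]};X_{(T,T+L]})\lesssim\Lambda^2L.$$

*Proof.* See Appendix.

Now consider forecasting

$$\Psi_N=\phi(X_{N+r},\ldots,X_{N+1}),$$

where $\phi:S^r\to[0,1]$ is measurable. The forecast is $M_t=E_\nu[\Psi_N\mid\mathcal F_t]$, and its revisions are $d_t=M_t-M_{t-1}$. A stretch of history which has little direct effect on later behavior can be omitted from the forecast at little cost.

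**LEMMA 3.** *Let $0\le T_0\le T\le T_1$, with $(T_0,T]$ disjoint from $(N,N+r]$, and let $G\in\mathcal F_T$. Suppose that $Q_t\le e^{\epsilon_t}Q'_t$ for all $t\ge T_1$ and any two paths in $G$ which differ only on $(T_0,T]$, where $\epsilon_t\ge0$ and $\sum\epsilon_t^2\le1/8$. Then some function $Y$ of $(X_{(0,T_0]},X_{(T,T_1]})$ satisfies*

$$E\big[|M_{T_1}-Y|1_G\big]\le4\sum_{t\ge T_1}\epsilon_t\,E|d_{t+1}|.$$

*Proof.* See Appendix.

The central estimate says that forecasts cannot move like a random walk with many small steps. It improves on the Cauchy–Schwarz inequality by a logarithmic factor.

**LEMMA 4.** *Under Assumptions 1, 2, and either 3a or 3b, there is a constant $C$, depending only on the model and $r$, such that for all $\nu,\phi,N$ and $\ell=2^K$ with $K\ge1$,*

$$\sum_{t\le\ell}E|d_t|\le\frac C{K^2}\bigg[\Big(\ell\sum_{t\le2\ell}Ed_t^2\Big)^{1/2}+\sum_{t\ge1}\min(1,\ell/t)^\gamma E|d_t|\bigg].$$

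*Proof.* See Appendix.

**THEOREM 5.** *Under Assumptions 1, 2, and either 3a or 3b, there is a unique invariant probability $w^*$ on $H$. Let $w_r^*$ be its marginal on the first $r$ coordinates.*

(i) *For every $r$ there is $C_r$ such that, in the total variation norm and for all $t\ge0$,*

$$\sup_{h\in H}\big\|P_h\big((X_{t+r},\ldots,X_{t+1})\in\cdot\,\big)-w_r^*\big\|\le C_r\,\psi(t).$$

(ii) *For every $h\in H$ and every bounded measurable $\phi$ on $S^r$, with $P_h$-probability one,*

$$\frac1T\sum_{t=0}^{T-1}\phi(X_{t+r},\ldots,X_{t+1})\to\int\phi\,dw_r^*.$$

*In particular, the empirical distribution of outcomes converges weakly to $w_1^*$ almost surely.*

*Proof.* See Appendix.

## 3. THE SPEED OF CONVERGENCE

Part (i) bounds the distance from equilibrium of the cross-section at date $t$ in a continuum of independent villages, as considered in [6]. It says that feedback, however strong, does not worsen the order of the bound on the direct influence of the initial history. No better rate holds in general.

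**PROPOSITION 6.** *For each $b\in[0,1/2]$ there is a model satisfying the hypotheses of Theorem 5 with that $b$, for which the left side of* (i)*, with $r=1$, is at least a positive multiple of $\psi(t)$.*

*Proof.* Take $S=\{-1,1\}$, $f(s)=s$, and

$$Q(h,\{s\})=\tfrac12\Big(1+s\sum_n a_n\pi_n(h)\Big),\qquad \sum_{n>m}a_n=\varepsilon\psi(m),$$

with $\varepsilon=\min(1,\kappa)/2$. Since $\sum a_n\le1/2$, the assumptions hold with $R=0$, $\gamma=1$, and $c_n=2a_n$. By symmetry $w_1^*$ has mean zero. Start from $h=(1,1,\ldots)$. By induction $E_hX_t\ge0$ for all $t$. At date $t$ more than half of any window of length $n>2t$ lies in the initial history. Hence

$$E_hX_{t+1}\ge\tfrac12\varepsilon\psi(2t)\ge\tfrac13\varepsilon\psi(t).\qquad\blacksquare$$

## 4. APPLICATIONS

Consider a finite game, played repeatedly. Let $S$ be the set of action profiles and $f(s)$ the unit vector for $s$. Agent $i$ holds the belief

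$$y_i(h)=\sum_{j\ge1}\alpha_{ij}f(h_j),$$

where the weights are nonincreasing in $j$ and sum to one. Her planned mixed action is a Lipschitz function of $y_i$, such as a logit response. With probability $p>0$ she instead draws from a fixed distribution with full support. Agents randomize independently.

**PROPOSITION 7.** *If $\alpha_{ij}=o(j^{-3/2}\sqrt{\log j})$ for each $i$, then Theorem 5 applies, for every game, all Lipschitz responses, and every $p>0$. If $\alpha_{ij}=O(j^{-3/2})$, the rate in* (i) *is $O(t^{-1/2})$.*

*Proof.* Choice probabilities are bounded away from zero, so their logarithms are Lipschitz in beliefs, with constant $C$ say. Summation by parts gives $y_i=\sum_n n(\alpha_{in}-\alpha_{i,n+1})\pi_n$. Thus (1) holds with $R=0$, $\gamma=1$, and

$$W_m=C\sum_i\Big(m\,\alpha_{i,m+1}+\sum_{j>m}\alpha_{ij}\Big).$$

The first hypothesis gives Assumption 3b. The second gives 3a with $b=0$. ∎

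The same calculation applies to the binary logit rule

$$Q(h,\{s\})=\frac{e^{sy}}{2\cosh y},\qquad y=\vartheta_0+\vartheta\sum_{j\ge1}\frac{(\log(j+1))^b}{j^{3/2}}\,h_j,\qquad s=\pm1,$$

for all real $\vartheta_0,\vartheta$ and $0\le b<1/2$. When $b=0$ the criterion of [1] restricts $|\vartheta|$. When $b>0$ and $\vartheta\ne0$ we have $\sqrt m\,\mathrm{var}_m\to\infty$, so that criterion would fail even if its constant were replaced by any other.

## 5. CONCLUSION

For Lipschitz responses to frequencies, with full-support mistakes, average behavior is independent of initial conditions when memory fades as slowly as a small multiple of $\sqrt{\log m/m}$. The gain comes from the structure of the rule. Our theorem does not cover discontinuous best replies, and it does not contain the result of [1] for unstructured rules. We have shown that the rate of convergence is optimal, but not that $\sqrt{\log m/m}$ is the exact boundary for uniqueness in this class.

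## APPENDIX

### Proof of Lemma 1

Only the $F_t$ with $a-L<t\le a+L$ matter, so set the others to zero. Let $\xi_j(t)=\frac12\|\pi_{2^j}(t)-\pi_{2^j}(t-2^j)\|$, and let $|\cdot|_2$ be the $\ell^2$ norm over $t\in\mathbb Z$. The parallelogram law gives $|\xi_j|_2^2=|\pi_{2^j}|_2^2-|\pi_{2^{j+1}}|_2^2$. Hence $\sum_j|\xi_j|_2^2\le2L$.

Consider the partial sums $n\mapsto n\pi_n(t)$ on $[0,2^k]$. Their piecewise linear interpolants with meshes $2^j$ and $2^{j+1}$ differ by at most

$$2^j\max_{0\le i<2^{k-j-1}}\xi_j(t-i2^{j+1}).$$

Sum over $j<k$ and bound each maximum by the root of the sum of squares. This gives $|\beta_k|_2\le\sum_{j<k}2^{-(k-j)/2}|\xi_j|_2$. Since $(\sum_{i\ge1}2^{-i/2})^2<6$, Young's inequality completes the proof. ∎

### Proof of Lemma 2

Put $t=T+j$ with $0\le j<L$, and let $X'$ be a conditionally independent copy of $X$ given $X_{(T,t]}$. Let $\Delta$ be the exponent in (1) for these paths at date $t$, with $m=j$. By Hoeffding's lemma, two laws whose log density ratio is bounded in absolute value by $\Delta$ have relative entropy at most $\Delta^2/2$. Convexity of relative entropy therefore gives

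$$I(X_{(0,T]};X_{t+1}\mid X_{(T,t]})\le\tfrac12E\Delta^2.$$

By the chain rule it suffices to sum this over $T$ and $j$.

For $j=0$ we have $\Delta\le5\Lambda$. For $2^i\le j<2^{i+1}$ the two paths share $\pi_{2^i}(t)$, so

$$\Delta\le R(j+1)^{-\gamma}+2W_L+Z+Z',\qquad Z=\sum_{j<n\le L}c_n\|\pi_n(t)-\pi_{2^i}(t)\|,$$

where $Z'$ has the law of $Z$. The first two terms contribute $\lesssim\Lambda^2L$ in total.

If $2^{k-1}\le n\le2^k$, then $\|\pi_n(t)-\pi_{2^k}(t)\|\le2\beta_k(t)$. Telescoping, and then applying Cauchy–Schwarz, gives

$$Z\le4\sum_{k=i+1}^lW_{2^{k-1}}\beta_k(t),\qquad Z^2\lesssim\Lambda^22^{-i/2}\sum_{k=i+1}^l2^{-k/2}\beta_k(t)^2.$$

There are $2^i$ values of $j$ for each $i$. So, by Lemma 1,

$$\sum_{T,j}Z^2\lesssim\Lambda^2\sum_{k\le l}\sum_{t=1}^{2L}\beta_k(t)^2\lesssim\Lambda^2L.\qquad\blacksquare$$

### Proof of Lemma 3

For $t\ge T_1$ define

$$\mathcal G_t=\sigma(X_{(0,T_0]},X_{(T,t]},1_G),\quad \bar M_t=E[\Psi_N\mid\mathcal G_t],\quad Z_t=M_t-\bar M_t,\quad z_t=E[|Z_t|1_G].$$

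Then $z_t=0$ for large $t$. On $G$, the density of $Q_t$ with respect to $E[Q_t\mid\mathcal G_t]$ lies between $e^{-\epsilon_t}$ and $e^{\epsilon_t}$. So for bounded $\mathcal G_{t+1}$-measurable $V$,

$$\big|E[V\mid\mathcal F_t]-E[V\mid\mathcal G_t]\big|\le2\epsilon_tE[|V|\mid\mathcal G_t]\quad\text{on }G.\tag{2}$$

Let $\bar d=\bar M_{t+1}-\bar M_t=E[d_{t+1}+Z_t\mid\mathcal G_{t+1}]$. Apply (2) to the sign $V$ of $E[Z_t\mid\mathcal G_{t+1}]$. As $E[Z_t\mid\mathcal G_t]=0$, we get $E[VZ_t1_G]\le2\epsilon_tz_t$. Hence

$$E[|\bar d|1_G]\le E|d_{t+1}|+2\epsilon_tz_t.$$

Also $Z_t=E[Z_{t+1}+\bar d\mid\mathcal F_t]$, so (2) with $V=\bar d$ yields

$$z_t\le z_{t+1}+2\epsilon_tE|d_{t+1}|+4\epsilon_t^2z_t.$$

Iterate, using $\prod(1-4\epsilon_t^2)\ge1/2$. Take for $Y$ the function which gives $\bar M_{T_1}$ on $G$. ∎

### Proof of Lemma 4

We use two inequalities from Burkholder [5, Theorems 3.1 and 15.1]. Let $D$ be a finite sum of martingale differences, and $[D]$ the root of the sum of their squares. Then

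$$\lambda P([D]>\lambda)\le3E|D|,\qquad E\Phi(|D|)\lesssim E\Phi([D]),\tag{3}$$

for $\lambda\ge0$ and any convex nondecreasing $\Phi$ with $\Phi(0)=0$ and $\Phi(2x)\le4\Phi(x)$. We apply these conditionally on the past at the start of the sum, so $\lambda$ and $\Phi$ may depend on that past.

For bounded $K$ the lemma follows from Cauchy–Schwarz. We therefore take $K$ large, in terms of the model and $r$. Set

$$\underline k=2(1-\gamma)K+\sqrt K,\qquad \bar k=K-\lceil\sqrt K\rceil.$$

For $t\ge1$ let $\bar t$ be $t$ rounded up to a multiple of $2^{\bar k}$, and put $\omega_t=\min\{1,(2-\bar t/\ell)^+\}$. Put $\omega_t=0$ for $t\le0$.

Let $q_k(t)$ be the root mean square of the revisions over the dyadic interval $(i2^k,(i+1)2^k]$ containing $t$, and let $U_k=\sum_t\omega_tEq_k(t)$. By concavity,

$$\sum_{t\le\ell}E|d_t|\le U_0\le U_1\le\cdots\le U_{\bar k}\le\Big(2\ell\sum_{t\le2\ell}Ed_t^2\Big)^{1/2}.\tag{4}$$

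Put $\tau=K^{-2}\sum_t\min(1,\ell/t)^\gamma E|d_t|$. Under Assumption 3a let $\Lambda(x)=x^{b'}$, where $b<b'<1/2$. Under 3b let $\Lambda(x)=\kappa\sqrt x$. In both cases $W_m\le\Lambda(\log_2m)/\sqrt m$ for large $m$.

*Claim.* There are absolute constants $\eta\in(0,1/8]$ and $A\ge1$, not depending on $\kappa$, with the following property for large $K$. If $\underline k\le k_0<k_1\le\bar k$ are integers and $k_1-k_0\ge A\Lambda(k_1)^2$, then

$$U_{k_0}\le(1-\eta)U_{k_1}\qquad\text{or}\qquad U_{k_1}\le A\tau.$$

Steps (i)–(v) prove the claim, and step (vi) deduces the lemma. Write $U=U_{k_1}$ and $\Lambda=\Lambda(k_1)$, and suppose that $U_{k_0}>(1-\eta)U$. Since $\Lambda\to\infty$ with $K$, the hypotheses of Lemma 2 hold for $L=2^{k_1-1}$. Let $\delta\in(0,1)$ be a small absolute constant, to be chosen.

(i) *The size of revisions is nearly predictable.* For $k_0\le j\le k_1$, on each dyadic interval of length $2^{k_1}$ we have $\sum_t(q_j-q_{k_1})^2=2q_{k_1}\sum_t(q_{k_1}-q_j)$. Cauchy–Schwarz gives

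$$\sum_t\omega_tE|q_j(t)-q_{k_1}(t)|\le\sqrt{2U(U-U_j)}\le\sqrt{2\eta}\,U.\tag{5}$$

Write each such interval as $(a-L,a+L]$. For it, consider all pairs $(T,k)$ with

$$a+L/2<T\le a+3L/4,\qquad k_0<k\le k_1-4.$$

The number of values of $k$ is $J\ge A\Lambda^2/2$. Put $n=2^k$, so that $(T-4n,T+n]\subset(a,a+L]$. For random variables indexed by these pairs define

$$\langle V\rangle=\frac8J\sum_a\sum_{T,k}\omega_T\,EV_{T,k}.$$

Then $\langle q_{k_1}(T)\rangle=U$. Let $\hat q=q_{k_1-1}(a)$, which is $\mathcal F_a$-measurable, and let

$$q^{(1)}=q_{k-1}(T-3n/2),\quad q^{(2)}=q_{k+2}(T-2n+1),\quad q^{(3)}=q_{k+2}(T+n).$$

By (5),

$$|\langle\hat q\rangle-U|\lesssim\sqrt\eta\,U,\qquad\langle|q^{(i)}-\hat q|\rangle\lesssim\sqrt\eta\,U\quad(i=1,2,3).\tag{6}$$

(ii) *The forecast moves like a random walk.* Set $T_0=T-2n$ and

$$D=M_{T-n}-M_{T_0},\qquad D'=M_{T+n}-M_{T_0}.$$

The interval $(T_0,T-n]$ contains the dyadic interval defining $q^{(1)}$, so $[D]\ge\sqrt{n/2}\,q^{(1)}$. The first inequality in (3), with threshold $\frac12\hat q\sqrt{n/2}$, gives

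$$9n^{-1/2}E|D|\ge E\big[\hat q\,1\{q^{(1)}>\hat q/2\}\big]\ge E\big[\hat q-2|q^{(1)}-\hat q|\big].$$

By (6),

$$U\lesssim\langle n^{-1/2}|D|\rangle+\sqrt\eta\,U.\tag{7}$$

Next, $[D']\le2\sqrt n\,(q^{(2)}+q^{(3)})$. Put $\lambda=\hat q\sqrt n/\delta$ and $\Phi(x)=\int_0^x\min(1,y/\lambda)\,dy$, with $\Phi(x)=x$ if $\lambda=0$. Then

$$(x-\lambda)^+\le\Phi(x)\le8\delta\hat q\sqrt n+(x-4\hat q\sqrt n)^+.$$

The second inequality in (3), with (6), gives

$$\langle n^{-1/2}(|D'|-\lambda)^+\rangle\lesssim(\delta+\sqrt\eta)\,U.\tag{8}$$

(iii) *Frequencies are usually steady.* Let $G=\{\beta_{k+2}(T)\le\delta/\Lambda\}$, except that $G$ is empty when $(T_0,T]$ meets $(N,N+r]$. For each $a$, this exception concerns at most $\sum_k(2n+r)\le L$ pairs. By Lemma 1, on any path $G$ fails for at most $12L\Lambda^2/\delta^2$ other pairs. As $\hat q$ and $\omega_T$ are the same for all pairs belonging to $a$,

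$$\langle n^{-1/2}\lambda1_{G^c}\rangle\lesssim\delta^{-3}A^{-1}U.\tag{9}$$

(iv) *A steady stretch can be omitted.* Take two paths in $G$ which differ only on $(T_0,T]$, and let $\sigma_i=i(\pi_i(T)-\pi'_i(T))$. Then

$$\Big\|\sigma_i-\frac i{4n}\sigma_{4n}\Big\|\le\frac{8n\delta}\Lambda\quad(i\le4n),\qquad\sigma_i=\sigma_{2n}\quad(i\ge2n).$$

Taking first $i=2n$, we find that $\|\sigma_i\|\le16n\delta/\Lambda$ for every $i$. For $j\ge n$ we also have

$$\sqrt j\,W_j\le\Lambda\,(1+\log_2(j/n))^{1/2}\lesssim\Lambda\,(j/n)^{1/6}.$$

So at date $T+j$ the exponent in (1) is at most

$$\epsilon_{T+j}=Rj^{-\gamma}+\frac{16n\delta\,W_j}{\Lambda j}\lesssim Rj^{-\gamma}+\delta n^{5/6}j^{-4/3}.$$

For small $\delta$ and large $K$ we have $\sum_{j\ge n}\epsilon_{T+j}^2\le1/8$. Let $Y$ be given by Lemma 3 with $T_1=T+n$. Multiply its bound by $n^{-1/2}\omega_T$ and sum over $T$. Up to an absolute constant, the coefficient of $E|d_t|$ is at most

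$$Rn^{-1/2}\sum_{j\ge n}j^{-\gamma}\omega_{t-1-j}+\delta n^{1/3}\sum_{j\ge n}j^{-4/3}\omega_{t-1-j}.\tag{10}$$

Each sum has at most $2\ell$ nonzero terms, and these have $j\ge t/4$ if $t>4\ell$. The first part of (10) is therefore

$$\lesssim RK\,n^{-1/2}\ell^{1-\gamma}\min(1,\ell/t)^\gamma.$$

For $t>4\ell$ the second part is $\lesssim(n/\ell)^{1/3}(\ell/t)^{4/3}$. For $t\le4\ell$, the bound $\omega_{t-1-j}\le\omega_t+(2j+2^{\bar k})/\ell$ shows that it is

$$\lesssim\delta\omega_t+(n/\ell)^{1/3}+2^{\bar k}/\ell.$$

By the choice of $\underline k$ and $\bar k$, we have $n^{-1/2}\ell^{1-\gamma}\le2^{-\sqrt K/2}$ and $n/\ell\le2^{\bar k}/\ell\le2^{-\sqrt K}$. Thus for large $K$ the coefficient (10) is $\lesssim\delta\omega_t+K^{-2}\min(1,\ell/t)^\gamma$. Since $U_0\le U$,

$$\langle n^{-1/2}|M_{T+n}-Y|1_G\rangle\lesssim\delta U+\tau.\tag{11}$$

(v) *Later outcomes say little about the omitted stretch.* Let $V$ be $Y-M_{T_0}$ truncated to $[-\lambda,\lambda]$. It depends only on $X_{(0,T_0]}$ and $X_{(T,T+n]}$, and

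$$|D'-V|\le(|D'|-\lambda)^++|M_{T+n}-Y|1_G+2\lambda1_{G^c}.$$

Let $\Gamma$ be the total variation norm of the difference between the conditional laws of $X_{(T,T+L]}$ given $\mathcal F_{T-n}$ and given $\mathcal F_{T_0}$. Since $D=E[D'\mid\mathcal F_{T-n}]-E[D'\mid\mathcal F_{T_0}]$,

$$E|D|\le2E|D'-V|+E[\lambda\Gamma].\tag{12}$$

Condition on $\mathcal F_a$, so that the continuation has some law $P_{x\nu}$. Under this law Pinsker's inequality gives

$$E\Gamma^2\le2I(X_{(T-2n,T-n]};X_{(T,T+L]}\mid X_{(a,T-2n]}).$$

For fixed $T$ the intervals $(T-2n,T-n]$ are disjoint as $k$ varies. By the chain rule, the sum over $k$ is at most $2I(X_{(a,T]};X_{(T,T+L]})$. By Lemma 2, the sum over all $JL/4$ pairs is $\lesssim\Lambda^2L$. The average of $E[\Gamma\mid\mathcal F_a]$ over pairs is thus $\lesssim\Lambda/\sqrt J\lesssim A^{-1/2}$. As $\hat q$ is $\mathcal F_a$-measurable,

$$\langle n^{-1/2}\lambda\Gamma\rangle\lesssim\delta^{-1}A^{-1/2}U.$$

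Combining this with (7), (8), (9), (11), and (12),

$$U\lesssim\big(\sqrt\eta+\delta+\delta^{-3}A^{-1}+\delta^{-1}A^{-1/2}\big)U+\tau.$$

Choose $\eta$ and $\delta$ small and then $A$ large. We obtain $U\le A\tau$, which proves the claim.

(vi) *Iteration.* Start at $k=\bar k$ and repeatedly subtract $\lceil A\Lambda(k)^2\rceil$, for as long as the result is at least $\underline k$.

Under Assumption 3a the number of steps is at least a positive multiple of $K^{1-2b'}$, because $\gamma>1/2$. Under 3b, fix

$$\kappa=\sqrt{\eta/(10A)}.$$

Then $\underline k=\sqrt K$, and for large $K$ each step multiplies $k$ by at least $e^{-\eta/5}$.

In either case there are at least $(2/\eta)\log K$ steps for large $K$. By the claim, either $U_0\le A\tau$ or $U_0\le K^{-2}U_{\bar k}$. The lemma follows from (4). ∎

### Proof of Theorem 5

Fix $r$. Constants $C$ may now depend on the model and $r$. The function $\psi$ is decreasing, and $\psi(x)\le\sqrt u\,\psi(ux)$ for $u\ge1$. For histories agreeing in their first $m$ coordinates, the exponent in (1) is at most

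$$v_m=R(m+1)^{-\gamma}+2W_m\le C\psi(m).$$

Define

$$o_N=\sup_{\phi,\nu,\nu'}|E_\nu\Psi_N-E_{\nu'}\Psi_N|,\qquad \chi_N=1+\sup\sum_tE_\nu|d_t|,$$

where the second supremum is over $\phi$, $\nu$, and all forecast horizons $N'\le N$. Then $o_N$ is nonincreasing, and $\chi_N$ is finite and nondecreasing. For horizon $N$ and $t\le N$, conditioning on $\mathcal F_t$ gives

$$\sum_{i\le t}Ed_i^2\le o_{N-t}^2,\qquad1+\sum_{i>t}E|d_i|\le\chi_{N-t}.\tag{13}$$

(a) *The effect of the distant past.* Let $m=2^{K_0}$ with $K_0\ge1$, let $N\ge8m$, and put $\Sigma=\sum_t\psi(m+t)E|d_t|$. For $t\le N/8$, the least $K\ge K_0$ with $2^K\ge t$ satisfies $2^K\le N/4$ and $\psi(m+t)\le2\psi(2^K)$. Hence

$$\Sigma\le2\sum_{m\le2^K\le N/4}\psi(2^K)\sum_{t\le2^K}E|d_t|+C\psi(N)\chi_N.$$

Since $b\le1/2$ and $\gamma>1/2$,

$$\sum_{K\ge K_0}\frac{\psi(2^K)2^{K/2}}{K^2}\le CK_0^{-1/2},\qquad\sum_{K\ge K_0}\psi(2^K)\min(1,2^K/t)^\gamma\le C\psi(m+t).$$

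Lemma 4 and (13) now give, for every $\nu$ and $\phi$,

$$\Sigma\le CK_0^{-1/2}o_{\lceil N/2\rceil}+CK_0^{-2}\Sigma+C\psi(N)\chi_N.\tag{14}$$

Take $x\in S^m$ and interpolate by $\nu_\theta=(1-\theta)\,x\nu+\theta\,x\nu'$. The corresponding kernels are $Q_t^\theta=(1-\theta)Q_t^0+\theta Q_t^1$, and they satisfy $|Q_t^1-Q_t^0|\le(e^{v_{m+t}}-1)Q_t^\theta$. Differentiate the finite product of kernels, and use the fact that $Q^1_t-Q^0_t$ has total mass zero. With revisions computed under $P_{\nu_\theta}$, this gives

$$\Big|\frac d{d\theta}E_{\nu_\theta}\Psi_N\Big|\le\sum_t(e^{v_{m+t-1}}-1)E_{\nu_\theta}|d_t|\le C\,\Sigma.$$

None of these constants depends on $m$. By (14) we can fix $K_0$ so large that

$$|E_{x\nu}\Psi_N-E_{x\nu'}\Psi_N|\le\tfrac18o_{\lceil N/2\rceil}+C\psi(N)\chi_N.$$

(b) *The effect of mistakes.* On the first $m$ outcomes, $P_{\nu'}\ge\rho P_\nu$, where $\rho=\exp(-\sum_{j<m}v_j)>0$. Separating this common part gives, for $N\ge8m$,

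$$o_{N+m}\le(1-\rho)o_N+\rho\big[\tfrac18o_{\lceil N/2\rceil}+C\psi(N)\chi_N\big].$$

For large $N$ we have $\psi(N+m)\ge(1-\rho/2)\psi(N)$. Choose $C'\ge4C$ large enough to cover the initial values of $N$. Induction then yields

$$o_N\le C'\psi(N)\chi_N\quad\text{for all }N.\tag{15}$$

(c) *The sequence $\chi_N$ is bounded.* For a large horizon $N$ choose $\ell=2^K\in(N/8,N/4]$. Lemma 4, (13), and (15) give

$$1+\sum_tE|d_t|\le\chi_{N-\ell}+CK^{-2}\big(\sqrt N\psi(N)+1\big)\chi_N.$$

Applying this to every horizon in $(7N/8,N]$, we obtain

$$\big(1-C(\log N)^{-3/2}\big)\chi_N\le\chi_{\lfloor7N/8\rfloor}.$$

The numbers $(\log N)^{-3/2}$ are summable along geometric sequences, so $\chi_N$ is bounded. Therefore $o_N\le C\psi(N)$.

(d) *The invariant distribution.* The expectation $E_h\Psi_{N+t}$ is an average of expectations $E_{h'}\Psi_N$. Hence the laws of $(X_{N+r},\ldots,X_{N+1})$ are Cauchy in total variation. Their limit $w_r^*$ does not depend on $h$ and satisfies (i). These limits are consistent in $r$, so by Assumption 1 they define a probability $w^*$ on $H$.

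Let $w_t$ be the law of the history at date $t$. Then $\int u\,dw_t\to\int u\,dw^*$ for bounded measurable $u$ depending on finitely many coordinates, and for uniform limits of such functions. If $u$ depends on finitely many coordinates, then $h\mapsto\int u(s,h)\,Q(h,ds)$ is such a limit, since $v_m\to0$. Passing to the limit in the relation between $w_{t+1}$ and $w_t$ shows that $w^*$ is invariant. Integrating (i) against any invariant probability shows that its marginals are the $w_r^*$, which proves uniqueness.

(e) *Time averages.* We may take $0\le\phi\le1$. Let $\bar\phi=\int\phi\,dw_r^*$. Conditioning on $\mathcal F_{t+r}$ and using (i) gives

$$\big|E_h[(\Psi_t-\bar\phi)(\Psi_{t'}-\bar\phi)]\big|\le C\psi(t'-t-r)\qquad(t'\ge t+r).$$

So the average of the first $T$ terms has mean square error $O(\psi(T))=O(T^{-1/3})$. By the Borel–Cantelli lemma it converges almost surely along $T=j^4$. Since the terms are bounded and $(j+1)^4/j^4\to1$, the whole sequence converges. Applying this to a countable convergence-determining family of bounded continuous functions gives weak convergence of the empirical distribution. ∎
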